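# Deciding Rational Identifiability in Tree-Shaped Structural Causal Models with Hidden Nodes from Two or More Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known complete polynomial-time identification algorithms for tree-shaped linear structural causal models (SCMs) need every node to be observed. In phylogenetics, which Briefs and Bläser (NeurIPS 2025) use to motivate these models, the inner nodes are extinct. We allow any set of hidden nodes, any bidirected edges, and any polytree of directed edges. We assume that the data consist of $m\ge2$ covariance matrices ("traits") that share the graph and the causal coefficients but have unrelated error covariances. In this setting, we give a complete randomized polynomial-time algorithm that decides which coefficients are rationally identifiable, and which are generically identifiable when the signs of the coefficients are known. Identifiability up to finitely many values is decided in deterministic polynomial time. Two hardness results explain the assumptions. With one trait, the first two problems are at least as hard as graph isomorphism. With unknown signs, generic identifiability over the reals is coNP-hard for every fixed $m\ge 2$.

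## 1 Introduction

A linear SCM describes random variables by equations $X_i=\sum_p\lambda_{p,i}X_p+\varepsilon_i$. It is given by a mixed graph $M=(V,D,B)$. A directed edge $p\to i$ carries the causal coefficient $\lambda_{p,i}$. A bidirected edge $i\leftrightarrow j$ allows the errors $\varepsilon_i$ and $\varepsilon_j$ to be correlated. The identification problem asks which coefficients are determined by the covariances of the observed variables.

If the directed edges form a rooted tree, this problem can be solved efficiently for arbitrary bidirected edges. Briefs and Bläser [2025] illustrate such models by a trait that is inherited along a tree of species, with bidirected edges for shared environments. However, the algorithms read the covariances of all nodes, including the ancestors, and a biologist usually measures only living species. Hidden ancestors change the algebra. An equation may now involve many unknowns, so solutions can no longer be propagated along missing edges by Möbius transformations.

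On the other hand, one can often measure several traits, or one trait in several populations. We show that a second covariance matrix with the same coefficients makes the decision problem tractable, wherever the hidden nodes are and however they are confounded.

We call $M$ *polytree-shaped* if its directed edges form a forest when their directions are ignored. Let $O\subseteq V$ be the set of observed nodes. The scale of a hidden variable is arbitrary. As usual, we fix it by marking one outgoing edge of each hidden node and setting its coefficient to $1$. (Hidden nodes without children can be deleted.) In the model with $m$ *traits*, we observe

$$\Sigma_k=\big((I-\Lambda)^{-T}\,\Omega_k\,(I-\Lambda)^{-1}\big)_{O,O},\qquad k=1,\dots,m. \tag{1}$$

The real matrix $\Lambda=(\lambda_{p,i})$ is shared. The $\Omega_k$ are arbitrary positive definite matrices whose off-diagonal entries vanish outside $B$. A *solution* is any choice of parameters that yields the given $\Sigma_1,\dots,\Sigma_m$.

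**Definition 1.** A coefficient $\lambda_{p,i}$ is

- *rationally identifiable* if it equals a fixed rational function of $\Sigma_1,\dots,\Sigma_m$ for almost all parameters;
- *generically identifiable with known signs* if, for almost all parameters, it has the same value in all solutions whose coefficients have the same signs as the true ones;
- *finitely identifiable* if it is an algebraic function of $\Sigma_1,\dots,\Sigma_m$.

The second notion applies, for instance, when all inheritance coefficients are positive.

### 1.1 Previous results

Van der Zander et al. [2022] introduced tree-shaped SCMs. Gupta and Bläser [2024] gave a complete randomized polynomial-time algorithm, and Briefs and Bläser [2025] reduced its running time to $O(n^3\log^2n)$. Recently, van der Zander [2027] found a graphical criterion and a deterministic $O(n^2)$ algorithm. These results concern one trait and no hidden nodes. For general graphs, the known complete methods take at least exponential time [García-Puente et al., 2010, Dörfler et al., 2024].

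With hidden nodes, identifiability is understood for special models, such as latent trees with independent errors [Zwiernik, 2017] and a single factor with correlated residuals [Vicard, 2000]. For richer models there are sufficient criteria [Leung et al., 2016, Barber et al., 2022, Sturma and Drton, 2025]. Sharing coefficients between populations is classical in multi-group factor analysis [Jöreskog, 1971] and in identification through heteroskedasticity [Rigobon, 2003]. We know of no earlier complete polynomial-time algorithm for polytrees with arbitrary hidden nodes and confounding.

Algebraically, we ask which rescalings keep several generic vectors inside a linear space. If all coordinates can be rescaled independently, this is a linear problem, known as blind gain calibration [Li et al., 2016]. For two vectors, its solution space is described by the rank formulas behind planar rigidity [Lovász and Yemini, 1982, Bernstein, 2022, Antolini et al., 2025]. In our problem the scaling factors are monomials in the unknowns, so there can be many isolated solutions. Related questions have been studied for sparse systems with independent generic coefficients [Esterov, 2019] and for vertically parametrized systems [Feliu et al., 2023]. Our algorithm uses shrunk subspaces and Wong sequences from the theory of matrix spaces [Ivanyos et al., 2015, 2018].

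### 1.2 Our results

**Theorem 1.** *There is a randomized algorithm that takes a polytree-shaped mixed graph with $n$ nodes, any set of hidden nodes with their marked edges, and a number $m\ge2$ of traits. It runs in time polynomial in $n$ and $m$. With probability at least $2/3$, it correctly decides all three properties of Definition 1 for all coefficients. For these inputs, finite identifiability can be decided in deterministic polynomial time.*

The main step is a description of all solutions (Theorem 3). For a subspace $U$ of infinitesimal rescalings, we subtract the number of equations that $U$ disturbs from $\dim U$. For $m\ge2$, the maximum of this count is exactly the dimension of the solution set, and every component of the solution set belongs to a maximizer. Three particular maximizers characterize the three notions of identifiability (Theorem 4). We find them without solving any polynomial system.

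The assumptions on the number of traits and on the signs are explained by the following result.

**Theorem 2.** *Consider rooted trees in which exactly the leaves are observed.*

*(a) For $m=1$, graph non-isomorphism reduces in polynomial time to rational identifiability, and also to generic identifiability with known signs. Trees of depth two suffice.*

*(b) Fix any $m\ge2$. If the second notion of Definition 1 is changed to allow nonzero coefficients of any sign, then deciding it is coNP-hard.*

Our algorithm decides identifiability. It does not output identifying formulas, and we have neither optimized nor implemented it.

Section 2 translates the problem into one about linear spaces. Section 3 describes the solutions, and Section 4 gives the algorithm. Appendix A contains an omitted proof, Appendix B the subroutines, and Appendix C the proof of Theorem 2.

## 2 Generic identification with hidden nodes

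A point of an irreducible complex variety defined over $\overline{\mathbb Q}$ is *generic* if it lies in no proper subvariety defined over $\overline{\mathbb Q}$. Equivalently, its transcendence degree equals the dimension of the variety. Genericity over a larger countable field is defined in the same way. Almost all real points of a linear space defined over $\mathbb Q$ are generic. We use the following standard facts about morphisms in characteristic zero.

**Fact 1.** *Let $\psi:\mathcal X\to\mathcal Y$ be a dominant morphism of irreducible varieties over $\overline{\mathbb Q}$, with $\mathcal X$ smooth. Let $y\in\mathcal Y$ be generic and put $f=\dim\mathcal X-\dim\mathcal Y$.*

- *The fiber $\psi^{-1}(y)$ is nonempty, and all its components have dimension $f$. The kernel of $d\psi$ has dimension $f$ at each of its points. The generic points of $\mathcal X$ that lie in the fiber are Zariski dense in it.*
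- *A regular function on $\mathcal X$ over $\overline{\mathbb Q}$ is a rational function of $\psi$ iff it is constant on this fiber. It is an algebraic function of $\psi$ iff its differential vanishes on $\ker d\psi$ at a generic point.*

Let $O=\{1,\dots,d\}$. Since the directed edges form a forest, nonzero coefficients can be written as $\lambda_{p,i}=\ell_i/\ell_p$. Following marked edges from a node $v$ leads to an observed node $o(v)$, where $o(v)=v$ for $v\in O$. We have $\ell_v=\ell_{o(v)}$. Put $\theta=(\ell_1,\dots,\ell_d)$. Then

$$\lambda_{p,i}=\theta^\chi,\qquad\text{where }\chi=\mathbf e_{o(i)}-\mathbf e_{o(p)}\in\mathbb Z^d .$$

Conversely, every $\theta$ in the torus $T=(\mathbb C^*)^d$ defines coefficients that equal $1$ on the marked edges.

Dividing $X_v$ by $\ell_v$ gives a model in which all coefficients are $1$ and the error covariances are $\tilde\omega_{u,v}=\omega_{u,v}/(\ell_u\ell_v)$. Van der Zander [2027] uses the same rescaling for observed trees. The observed covariances of the rescaled model are linear in $\tilde\Omega$.

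Let $E$ be the set of unordered pairs $\alpha=\{i,j\}$ of observed nodes, with $i=j$ allowed. Let $L\subseteq\mathbb C^E$ be the image of this linear map. It is defined over $\mathbb Q$, and a basis is computable in polynomial time. The positive definite matrices $\tilde\Omega$ are mapped onto a nonempty open subset $P$ of the real points of $L$.

Put $a_{\{i,j\}}=\mathbf e_i+\mathbf e_j$. Elements $t\in T$, and elements $x$ of its Lie algebra $\mathbb C^d$, act on $y\in\mathbb C^E$ by

$$(ty)_\alpha=t^{a_\alpha}y_\alpha,\qquad (xy)_\alpha=\langle a_\alpha,x\rangle\, y_\alpha .$$

Now (1) reads $\Sigma_k=\theta s_k$ with $s=(s_1,\dots,s_m)\in L^m$. We define the solution set and its Jacobian by

$$F(s)=\{t\in T: ts\in L^m\},\qquad J_s:\mathbb C^d\to(\mathbb C^E/L)^m,\quad x\mapsto(xs_1,\dots,xs_m).$$

**Lemma 1.** *Let $s\in L^m$ be generic. All components of $F(s)$ have the same dimension $f$, and $\dim\ker J_{ts}=f$ for every $t\in F(s)$. The coefficient $\theta^\chi$ is*

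*(a) rationally identifiable iff $t^\chi=1$ for all $t\in F(s)$;*

*(b) finitely identifiable iff $\chi\perp\ker J_s$;*

*(c) generically identifiable with known signs iff, for almost all $y\in P^m$, every $t\in\mathbb R_{>0}^d$ with $ty\in P^m$ satisfies $t^\chi=1$.*

*Proof.* Consider the map $(\theta,y)\mapsto\theta y$ from $T\times L^m$ to the closure of its image. Its fiber through a generic point $(\theta,s)$ is $\{(\theta t^{-1},ts):t\in F(s)\}$. The kernel of its differential at $(\theta',y)$ projects isomorphically onto $\ker J_y$. Fact 1 gives the first statement, (a) and (b).

Two real coefficient vectors with the same signs can be represented by vectors $\theta$ and $\theta t^{-1}$ with $t$ positive. On each sign pattern, the map from the parameters to $y\in P^m$ is a surjective submersion, once $\ell$ is normalized on each tree. So a set is null iff its preimage is null. This gives (c). ∎

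**Example 1.** Take a hidden root $0$ with observed children $1,\dots,2r$, where $r\ge2$, and mark $0\to1$. Let all bidirected edges be present except for the cycle $1,2,\dots,2r,1$. On this cycle, $y_{j,j+1}=z_j+z_{j+1}$ with $z_j=\tilde\omega_{0,0}/2+\tilde\omega_{0,j}$. So $L$ is the hyperplane $\sum_j(-1)^jy_{j,j+1}=0$.

The numbers $\rho_j=t_jt_{j+1}$ range over the points with nonzero coordinates of the projective hypersurface $\rho_1\rho_3\cdots\rho_{2r-1}=\rho_2\rho_4\cdots\rho_{2r}$. For $m=2r-2$, the condition $ts\in L^m$ cuts it with a generic line through the smooth point $(1:\dots:1)$. This gives $r$ points, with distinct values of $t_3/t_1=\rho_2/\rho_1$. So $\lambda_{0,3}$ has exactly $r$ complex solutions. In observed trees with one trait, only one, two or infinitely many are possible.

## 3 The structure of the solutions

From now on, $m\ge2$ and $s\in L^m$ is generic. We use only that $L$ is defined over $\mathbb Q$, that the $a_\alpha$ are integer vectors, and that $P$ is nonempty and open. The first statement of Lemma 1 holds in this generality, with the same proof.

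Vectors in $\mathbb C^E$ are multiplied coordinatewise. For $S\subseteq E$, we write $|_S$ for the projection to $\mathbb C^S$. When we restrict $t\in T$ or $x\in\mathbb C^d$ to $S$, we mean the vector in $\mathbb C^E$ by which it multiplies.

A *circuit* of a subspace $N\subseteq\mathbb C^E$ is a minimal set $S$ with $N|_S\ne\mathbb C^S$. Then $N|_S$ is a hyperplane $\gamma^\perp$, and $\gamma\in\mathbb C^S$ has no zero entry. The rows of the reduced echelon basis of $N^\perp$ are such equations $\gamma$.

**Observation 1.** *For $z\in\mathbb C^E$, we have $zN\subseteq N$ iff $z$ is constant on every circuit of $N$. It suffices to check the supports of the rows just mentioned.*

Indeed, if $zN\subseteq N$, then $z\gamma$ is an equation of $N|_S$ and hence a multiple of $\gamma$. Conversely, if $z$ is constant on the support of each row, then it preserves each defining equation of $N$.

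### 3.1 Tight subspaces

For a subspace $U\subseteq\mathbb C^d$, put

$$L_U=L+\sum_{x\in U}xL,\qquad c(U)=\dim L_U-\dim L,\qquad \delta(U)=\dim U-m\,c(U).$$

Let $\delta^*$ be the maximum of $\delta$. We call $U$ *tight* if $\delta(U)=\delta^*$. For tight $U$, let $H_U=\{t\in T:tL_U=L_U\}$, and let $H_U^\circ$ be the identity component of this group. By Observation 1, $H_U$ is defined by equations of the form $t^{a_\alpha}=t^{a_\beta}$.

**Lemma 2.** *Let $U$ and $W$ be tight.*

*(a) $U+W$ and $U\cap W$ are tight, and $L_{U\cap W}=L_U\cap L_W$.*

*(b) $U=\{x:xL_U\subseteq L_U\}$. So $U$ is the Lie algebra of $H_U$ and is defined by equations $\langle a_\alpha-a_\beta,x\rangle=0$.*

*(c) If $U\subseteq W$, then $H_U\subseteq H_W$.*

*Proof.* (a) We have $L_{U+W}=L_U+L_W$ and $L_{U\cap W}\subseteq L_U\cap L_W$. Hence $\delta(U+W)+\delta(U\cap W)\ge2\delta^*$, and equality must hold throughout.

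(b) Let $S$ be a circuit of $L_U$ with equation $\gamma$, and let $q$ be the codimension of $L|_S$ in $\mathbb C^S$. Let $U'$ consist of those $x\in U$ that are constant on $S$. It is the kernel of the map

$$U\to(L|_S)^\perp/\mathbb C\gamma,\qquad x\mapsto x\gamma .$$

So $\dim U-\dim U'\le q-1$. We have $L_{U'}|_S=L|_S$, and this space has codimension $q-1$ in $L_U|_S$. So $c(U)-c(U')\ge q-1$. Together,

$$\delta(U')\ge\delta(U)+(m-1)(q-1).$$

Since $m\ge2$, we get $q=1$ and $U'=U$. By Observation 1, every $x\in U$ preserves $L_U$. Conversely, adding to $U$ a vector $x$ with $xL_U\subseteq L_U$ does not change $c(U)$. So such an $x$ lies in $U$.

(c) Let $t\in H_U$. Then $tL\subseteq L_U\subseteq L_W$. For $x\in W$, part (b) gives $txL=xtL\subseteq L_W$. ∎

### 3.2 What the second trait excludes

For a fixed $t$, the condition $ty\in L$ is linear in $y\in L$. The difficulty is that its rank may drop at special points $t$. The next lemma shows that the rank drops that are not caused by equal scaling factors form families too small to accommodate two generic vectors.

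**Lemma 3.** *Let $(y_1,\dots,y_r)\in L^r$ be generic, and let $z\in\mathbb C^E$ satisfy $zy_k\in L$ for all $k$. Let $S$ be a circuit of $L+zL$ on which $z$ is not constant, and let $q$ be the codimension of $L|_S$. Then the plane $\operatorname{span}(\mathbf 1,z|_S)$ has transcendence degree at most*

$$2q-3-r(q-1)$$

*over $\mathbb Q(y_1,\dots,y_r)$. In particular, no such circuit exists if $r=2$.*

*Proof.* Let $\gamma$ be the equation of $S$. The vectors $\gamma$ and $z\gamma$ are linearly independent and lie in the $q$-dimensional space $(L|_S)^\perp$, which is defined over $\mathbb Q$. The flag

$$\mathfrak f=\big(\mathbb C\gamma\subset\operatorname{span}(\gamma,z\gamma)\big)$$

therefore has transcendence degree at most $(q-1)+(q-2)=2q-3$.

Since $\gamma$ has no zero entry, we can divide by it. So $\mathfrak f$ determines the plane $\operatorname{span}(\mathbf 1,z|_S)$, and with it the space $K=\{y\in L|_S:zy\in L|_S\}$. The codimension of $K$ in $L|_S$ is $\dim(L+zL)|_S-\dim L|_S=q-1$. All $y_k|_S$ lie in $K$. Hence

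$$\operatorname{trdeg}(\mathfrak f,y_1|_S,\dots,y_r|_S)\le 2q-3+r(\dim L|_S-q+1).$$

The vectors $y_k|_S$ alone have transcendence degree $r\dim L|_S$. Subtracting gives the bound, which equals $-1$ for $r=2$. ∎

**Theorem 3.** *Let $m\ge2$ and let $s\in L^m$ be generic. Then $\dim F(s)=\delta^*$. For every irreducible component $Z$ of $F(s)$, there is a tight subspace $X$ such that $Z$ lies in one connected component of $H_X$ and contains a generic point $t$ of that component. This point can be chosen with $L+tL=L_X$.*

*Proof.* Let $f=\dim F(s)=\dim\ker J_s$. Since $J_s$ maps any $U$ into $(L_U/L)^m$, we have $f\ge\delta^*$.

Let $t$ be a generic point of $Z$ over $\overline{\mathbb Q(s)}$. Put $N=L+tL$ and $c=\dim N-\dim L$. Let $H=\{h\in T:hN=N\}$, and let $X=\{x:xN\subseteq N\}$ be its Lie algebra. By Observation 1, $H$ is defined over $\mathbb Q$. By Lemma 3, applied to $s_1$ and $s_2$, it contains $t$. Moreover, $L_X\subseteq N$, so $c(X)\le c$.

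Each $s_k$ lies in $L\cap t^{-1}L$, which is defined over $\mathbb Q(t)$ and has codimension $c$ in $L$. Thus

$$m\dim L+f=\operatorname{trdeg}(s,t)\le\operatorname{trdeg}(t)+m(\dim L-c).$$

It follows that

$$f\le\operatorname{trdeg}(t)-mc\le\dim X-m\,c(X)\le\delta^*\le f .$$

All inequalities are equalities. So $X$ is tight, $N=L_X$, $H=H_X$, and $\operatorname{trdeg}(t)=\dim H_X$. The component of $H_X$ that contains $t$ contains $Z$, since $t$ is generic in $Z$. ∎

We call $X$ the *type* of $Z$. The component of $H_X$ in the theorem is the smallest subvariety over $\overline{\mathbb Q}$ that contains $Z$. Together with Lemma 2(c), this shows that, for tight $U$,

$$Z\subseteq H_U\iff X\subseteq U. \tag{2}$$

Now let $y\in L^m$ be any point with $\dim\ker J_y=\delta^*$, for instance $y=ts$ with $t\in F(s)$. For every $U$, we have $\delta(U)\le\dim U-\dim J_y(U)=\dim(U\cap\ker J_y)\le\delta^*$. Hence

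$$U\text{ is tight}\iff \ker J_y\subseteq U\ \text{ and }\ J_y(U)=(L_U/L)^m. \tag{3}$$

**Lemma 4.** *Let $U$ be tight.*

*(a) The multiplication map $H_U^\circ\times L^m\to L_U^m$ is dominant.*

*(b) Every connected component of $H_U$ meets $F(s)$.*

*(c) Every irreducible component of $F(s)\cap H_U^\circ$ is a component of $F(s)$.*

*Proof.* (a) By (3), its differential at $(1,s)$ is onto.

(b) Choose a point $\zeta$ with algebraic coordinates in the given component, and let $\theta\in H_U^\circ$ be generic over $\mathbb Q(s)$. By (a), $\theta s$ is generic in $L_U^m$, and then so is $\zeta\theta s$. Again by (a), $\zeta\theta s=\theta'y$ for some $\theta'\in H_U^\circ$ and $y\in L^m$. Then $\zeta\theta/\theta'\in F(s)$.

(c) Inside $H_U^\circ$, the set $F(s)$ is given by $m\,c(U)$ equations. So each component has dimension at least $\delta^*=\dim F(s)$. ∎

### 3.3 Active subspaces and the criterion

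A tight subspace need not be the type of any solution. For example, a square system that happens to be linear has only the true solution $t=1$. We call a tight subspace $W$ *active* if $F(s)$ has a component of type $W$ inside $H_W^\circ$.

To test this, we choose the second solution first and the data afterwards. Let

$$\mathcal B_W=\{(t,y)\in H_W^\circ\times L^m:\ L+tL=L_W,\ ty\in L^m\}.$$

If this set is nonempty, it is a vector bundle over a dense open subset of $H_W^\circ$. It is then smooth, irreducible, and defined over $\mathbb Q$.

**Lemma 5.** *For tight $W$, the following are equivalent.*

*(i) $W$ is active.*

*(ii) Some $(t,y)\in\mathcal B_W$ satisfies $J_{ty}(W)=(L_W/L)^m$.*

*(iii) The projection $\mathcal B_W\to L^m$ is dominant.*

*In particular, being active does not depend on the choice of the generic point $s$.*

*Proof.* For (i) ⇒ (ii), take $y=s$ and the point $t$ of Theorem 3, and use (3).

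Assume (ii). The map $H_W^\circ\to(L_W/L)^m$, $t'\mapsto t'y$, is a submersion at $t$. By the implicit function theorem, every $y'$ near $y$ has a $t'$ near $t$ with $(t',y')\in\mathcal B_W$. This gives (iii).

Assume (iii). By Fact 1, $\mathcal B_W$ has a generic point of the form $(t,s)$. Then $t\in F(s)$ is generic in $H_W^\circ$. A component of $F(s)\cap H_W^\circ$ through $t$ is a component of $F(s)$ by Lemma 4(c), and it has type $W$. ∎

Every active subspace produces statistically admissible solutions.

**Lemma 6.** *Let $W$ be active and $\chi\not\perp W$. Then there is a nonempty open set of $y\in P^m$ for which some $t\in\mathbb R^d_{>0}$ satisfies $ty\in P^m$ and $t^\chi\ne1$.*

The proof, which uses Lemma 3 with $r=1$, is in Appendix A. We define three subspaces, all tight by Lemma 2(a):

- $U_{\rm fin}$ is the smallest tight subspace. It is active by Lemma 4(c) and (2), since $1\in F(s)$.
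- $U_{\rm sgn}$ is the sum of all active subspaces.
- $U_{\rm rat}$ is the sum of the types of all components of $F(s)$. By (2), it is the smallest tight $U$ with $F(s)\subseteq H_U$.

Thus $U_{\rm fin}\subseteq U_{\rm sgn}\subseteq U_{\rm rat}$.

**Theorem 4.** *In a polytree-shaped model with $m\ge2$ traits, the coefficient $\theta^\chi$ is*

*(a) finitely identifiable iff $\chi\perp U_{\rm fin}$;*

*(b) generically identifiable with known signs iff $\chi\perp U_{\rm sgn}$;*

*(c) rationally identifiable iff $t^\chi=1$ for all $t\in H_{U_{\rm rat}}$.*

*Proof.* We use the three conditions of Lemma 1.

(a) By (3), $\ker J_s\subseteq U_{\rm fin}$, which gives one direction. Suppose that $\chi\perp\ker J_s$. Apply Theorem 3 to the subtorus with Lie algebra $\chi^\perp$. The kernel of the Jacobian is unchanged, so some $U\subseteq\chi^\perp$ has $\delta(U)=\delta^*$. Hence $U_{\rm fin}\subseteq\chi^\perp$.

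(b) If $\chi\not\perp U_{\rm sgn}$, apply Lemma 6. Now let $\chi\perp U_{\rm sgn}$, let $s\in P^m$ be generic, and let $t\in F(s)$ be positive. Let $X$ be the type of a component through $t$. Taking logarithms in the equations of $H_X$ shows that $t\in\exp(X)=H_X^\circ$. So $X$ is active, and $t^\chi=1$.

(c) One direction follows from $F(s)\subseteq H_{U_{\rm rat}}$. Suppose that $t^\chi=1$ on $F(s)$. For each type $X$, this equation holds at a generic point of a component of $H_X$. It then holds on the whole component, so $\chi\perp X$. Hence $\chi\perp U_{\rm rat}$, and $t^\chi$ is constant on each component of $H_{U_{\rm rat}}$. By Lemma 4(b), each of these constants is $1$. ∎

## 4 The algorithm

There can be exponentially many tight subspaces. The next lemma lets us descend through them, with one test for each possible step.

**Lemma 7.** *Let $U$ be tight, and let $U'$ be a maximal tight proper subspace of $U$. Let $W$ be minimal among the tight subspaces of $U$ that are not contained in $U'$. If some $t\in F(s)$ lies in $H_U^\circ H_{U'}$ but not in $H_{U'}$, then $W$ is active.*

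*Proof.* By maximality, $W+U'=U$. So $t=wu$ with $w\in H_W^\circ\setminus H_{U'}$ and $u\in H_{U'}$. Put $X=W\cap U'$. We have $ws_k\in L_W$ and $ws_k=u^{-1}ts_k\in L_{U'}$. By Lemma 2(a), $ws\in L_X^m$.

Let $\theta\in H_W^\circ$ be generic over $\mathbb Q(s)$. By Lemma 4(a), $\theta s$ is generic in $L_W^m$, and the multiplication map $H_W^\circ\times L_X^m\to L_W^m$ is dominant. Its fiber over $\theta s$ is

$$\{(\theta/w',\,w's):\ w'\in H_W^\circ,\ w's\in L_X^m\}.$$

The condition $w'\notin H_{U'}$ defines an open subset of this fiber, which is nonempty because of $w$. By Fact 1, we can choose such a $w'$ for which $w's$ is generic in $L_X^m$. By Lemma 4(a) for $X$, there is $h\in H_X^\circ$ with $hw's\in L^m$.

Thus $hw'$ lies in $F(s)\cap H_W^\circ$ but not in $H_{U'}$. Take a component of $F(s)\cap H_W^\circ$ through this point. By Lemma 4(c) and (2), its type is contained in $W$ but not in $U'$. By minimality, the type is $W$. ∎

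**Algorithm 1** Identification with hidden nodes

**Input:** $L$, the weights $a_\alpha$, a number $m\ge2$, and a mode $\mu\in\{{\rm fin},{\rm sgn},{\rm rat}\}$

**Output:** $U_\mu$

1. Let $U$ be the largest tight subspace.
2. For each maximal tight proper subspace $U'$ of $U$, choose $W$ as in Lemma 7. Then $U'$ *passes* as follows:
   - in mode fin, always;
   - in mode sgn, iff $W$ is not active;
   - in mode rat, iff $W$ is not active and $H_U=H_U^\circ H_{U'}$.
3. If some $U'$ passes, set $U:=U'$ and go to step 2. Otherwise, return $U$.

*Proof of Theorem 1.* We claim that, whenever $U_\mu\subseteq U$, the subspace $U'$ passes iff $U_\mu\subseteq U'$. This is clear in mode fin.

Consider mode sgn. If $W$ is active, then $U_{\rm sgn}\not\subseteq U'$. Conversely, suppose that $U_{\rm sgn}\not\subseteq U'$. Then some active $X\subseteq U$ is not contained in $U'$. By (2), it provides a solution in $H_X^\circ\subseteq H_U^\circ$ outside $H_{U'}$. So $W$ is active by Lemma 7.

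Consider mode rat. If $W$ is active, then $U_{\rm rat}\not\subseteq U'$. If $H_U\ne H_U^\circ H_{U'}$, then some component of $H_U$ is disjoint from $H_{U'}$. It contains a solution by Lemma 4(b), so again $U_{\rm rat}\not\subseteq U'$. If $U'$ passes, then $F(s)\subseteq H_U=H_U^\circ H_{U'}$, and Lemma 7 gives $F(s)\subseteq H_{U'}$. This proves the claim.

So $U_\mu\subseteq U$ holds throughout. If the inclusion is strict, some maximal $U'$ contains $U_\mu$ and passes. Hence the algorithm returns $U_\mu$ after at most $d$ descents, and Theorem 4 gives the answers.

Appendix B shows how to perform each step in randomized polynomial time with exponentially small error. It also gives the deterministic algorithm for finite identifiability. ∎

## A Omitted proof

*Proof of Lemma 6.* Choose a generic real point $s\in P^m$, and put $Y=\{x\in W:xs_1\in L\}$. By (3), $J_s(W)=(L_W/L)^m$. Looking at the first two coordinates gives

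$$L+Ys_2=L_W. \tag{4}$$

Let $x$ be a real point of $Y$ that is generic over $\mathbb Q(s_1)$. We claim that $L+xL=L_W$.

Otherwise, $L+xL$ has a circuit $S$ whose equation fails on $L_W$. Then $L_W|_S=\mathbb C^S$. Let $q\ge1$ be the codimension of $L|_S$. By (4), multiplication by $s_2$ maps $Y|_S$ onto $\mathbb C^S/L|_S$, and it sends constant vectors to zero. So $Y|_S$ has dimension at least $q$ modulo constants. Therefore $x$ is not constant on $S$, and $\operatorname{span}(\mathbf 1,x|_S)$ has transcendence degree at least $q-1$ over $\mathbb Q(s_1)$. Lemma 3 with $r=1$ bounds it by $q-2$. This contradiction proves the claim.

Put $t_\epsilon=\exp(\epsilon x)$. As $\epsilon\to0$, the real linear maps

$$L\to L_W/L,\qquad y\mapsto\epsilon^{-1}(t_\epsilon y-y),$$

converge to multiplication by $x$. This limit is onto and has $s_1$ in its kernel. So for small $\epsilon>0$ the maps are onto, and their kernels contain real vectors $y_\epsilon\to s_1$. Hence $(t_\epsilon,(y_\epsilon,\dots,y_\epsilon))$ is a real point of $\mathcal B_W$, with $t_\epsilon$ positive and $y_\epsilon,t_\epsilon y_\epsilon\in P$.

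The conditions that $t$ is positive and that $y,ty\in P^m$ persist in a real neighborhood of this point. Since $\mathcal B_W$ is smooth and irreducible, this neighborhood is Zariski dense in it. By Lemma 5(iii) and $\chi\not\perp W$, it contains a point at which $t^\chi\ne1$ and the projection to $L^m$ is a submersion. The image of a small real neighborhood of that point is the required open set. ∎

## B Further details on the algorithm

### B.1 Finding tight subspaces

Choose $y\in L^m$ with random integer coordinates of polynomial length. The minors of $J_y$ have degree at most $d$ in $y$. By the Schwartz–Zippel lemma, $J=J_y$ has a kernel of dimension $\delta^*$, except with exponentially small probability.

Let $B_1,\dots,B_r$ be the maps $J_b$, where $b$ runs through a rational basis of $L^m$. Then $\sum_iB_iU=(L_U/L)^m$ for every $U$. By (3), a subspace $U\supseteq\ker J$ is tight iff $B_iU\subseteq JU$ for all $i$. Following Ivanyos et al. [2015], fix a rational matrix $R$ with $JRJ=J$. For $U\supseteq\ker J$, the last condition is equivalent to

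$$B_iU\subseteq\operatorname{im}J\quad\text{and}\quad RB_iU\subseteq U\qquad\text{for all }i. \tag{5}$$

Indeed, $RJx-x\in\ker J$ for all $x$, and $JR$ is the identity on $\operatorname{im}J$.

Given a rational subspace $Y$, we compute the largest $U\subseteq Y$ that satisfies (5). Start with the linear forms that define $Y\cap\bigcap_iB_i^{-1}(\operatorname{im}J)$, and close their span under composition with the maps $RB_i$. Keep a form only if it increases the dimension. Each form kept is an initial form multiplied by at most $d$ of these matrices, so all numbers have polynomial length. If the resulting $U$ contains $\ker J$, it is the largest tight subspace of $Y$. Otherwise $Y$ contains no tight subspace.

Taking $Y=\mathbb C^d$ performs step 1. By Lemma 2(b), each tight proper subspace of a tight $U$ lies in a hyperplane of $U$ of the form $U\cap(a_\alpha-a_\beta)^\perp$. So at most $|E|^2$ calls list all maximal ones. To find $W$, start with $W=U$. While $W$ has a maximal tight proper subspace that is not contained in $U'$, replace $W$ by it. We store tight subspaces by the equations of Lemma 2(b), so number lengths do not accumulate.

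### B.2 The groups

Let $A_U\subseteq\mathbb Z^d$ be the lattice of all $\chi$ with $t^\chi=1$ on $H_U$. By Observation 1, it is generated by the vectors $a_\alpha-a_\beta$, where $\alpha$ and $\beta$ occur in a common row of the reduced echelon basis of $L_U^\perp$.

The condition in Theorem 4(c) is $\chi\in A_{U_{\rm rat}}$. The equality $H_U=H_U^\circ H_{U'}$ is equivalent to $A_U=\mathbb QA_U\cap A_{U'}$. Both are decided in polynomial time using Hermite and Smith normal forms [Kannan and Bachem, 1979].

### B.3 Testing whether a subspace is active

We test condition (ii) of Lemma 5. Compute a basis of the lattice $W\cap\mathbb Z^d$. It gives a parametrization $t=t(\tau)$ of $H_W^\circ$ by Laurent monomials whose exponents have polynomial length.

In rational bases, let $A=A(\tau)$ be the matrix of the map $L\to L_W/L$, $y\mapsto ty$. Put

$$\Pi=\det(AA^T)\,I-A^T\operatorname{adj}(AA^T)\,A .$$

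Then $A\Pi=0$, and $\Pi$ maps onto $\ker A$ whenever $\det(AA^T)\ne0$. Take vectors $z_1,\dots,z_m$ of new variables and set $y_k=\Pi z_k$. Let $C$ be the matrix of $J_{ty}:W\to(L_W/L)^m$. We claim that $W$ is active iff the Laurent polynomial

$$\Phi(\tau,z)=\det(AA^T)\det(CC^T)$$

is nonzero.

A point with $\Phi\ne0$ gives a witness for (ii). For the converse, note that both determinants are sums of squares of maximal minors with rational coefficients, by the Cauchy–Binet formula. Each is therefore nonzero as a polynomial iff its matrix has full row rank somewhere. If $W$ is active, then $\det(AA^T)$ is nonzero, so our parametrization covers a dense open subset of $\mathcal B_W$. The witnesses for (ii) form another dense open subset. Hence $\Phi\ne0$.

After clearing a monomial denominator, $\Phi$ has a division-free circuit of polynomial size, by repeated squaring and the algorithm of Berkowitz [1984]. Its degree may be exponential. Such circuits can still be tested for zero in randomized polynomial time, by evaluating them at a random point modulo a random number [Schönhage, 1979, Ibarra and Moran, 1983]. Briefs and Bläser [2025] use the same fingerprinting technique.

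### B.4 Finite identifiability without randomness

Given rational matrices $B_1,\dots,B_r$, the number $\max_U(\dim U-\dim\sum_iB_iU)$ can be computed in deterministic polynomial time [Ivanyos et al., 2018]. (Rectangular matrices are padded with zeros.) For the matrices of Appendix B.1, this number is $\delta^*$. Compute it a second time with the $B_i$ restricted to $\chi^\perp$. The two values agree iff $\chi^\perp$ contains a tight subspace, that is, iff $\chi\perp U_{\rm fin}$.

## C Limitations with one trait or unknown signs

Both constructions are trees with root $0$ in which exactly the leaves are observed. Any two leaves are joined by a bidirected edge, unless we declare them a *missing pair*. For leaves $i$ and $j$, the parameter $\tilde\omega_{i,j}$ occurs only in the coordinate $y_{i,j}$. So membership in $L$ depends only on the coordinates of the missing pairs. Marked edges that we do not specify are arbitrary.

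### C.1 Proof of Theorem 2(a)

Let $G$ be a bipartite graph with sides $A_1$ and $A_2$, and let $a^*\in A_1$. We encode the question whether every side-preserving automorphism of $G$ fixes $a^*$.

Graph non-isomorphism reduces to this question. Given two graphs with at least three vertices each, take their incidence graphs, with the edges in $A_1$ and the vertices in $A_2$. Add to each a node in $A_1$ that is adjacent to all its vertices, and take the disjoint union. The two added nodes are the only nodes of $A_1$ with degree above two. So the first of them can be moved iff the graphs are isomorphic.

**The model.** Let $r=\max(|A_1|,|A_2|)$. The hidden children of the root are the *left* nodes $A_1\cup\{p_0,\dots,p_r\}$ and the *right* nodes $A_2\cup\{q_0,\dots,q_r\}$. Each is joined to the root by a bidirected edge. Put $z_a=\tilde\omega_{0,0}/2+\tilde\omega_{0,a}$. These numbers are free parameters. A missing pair of leaves below distinct nodes $a$ and $b$ has the coordinate $z_a+z_b$. So $t\in F(s)$ iff there is a vector $z'$ with

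$$t_it_j=\frac{z'_a+z'_b}{z_a+z_b} \tag{6}$$

for every missing pair $i,j$ with parents $a,b$.

For a left node $a\ne p_0$ and a right node $b\ne q_0$, define

$$[a,b]=\frac{(z_a+z_b)(z_{p_0}+z_{q_0})}{(z_a+z_{q_0})(z_{p_0}+z_b)}=1-\xi_a\eta_b,\qquad \xi_a=\frac{z_a-z_{p_0}}{z_a+z_{q_0}},\quad \eta_b=\frac{z_b-z_{q_0}}{z_b+z_{p_0}} .$$

For generic $z$, the $\xi_a$ and $\eta_b$ are algebraically independent.

Given a product of such brackets, concatenate the closed walks $p_0,q_0,a,b,p_0$ of its factors. Create a new leaf for each position of the resulting cyclic walk, below the node at that position, and declare consecutive leaves missing pairs. On this even cycle, (6) has a nonzero solution $t$ iff its right-hand sides are nonzero and their alternating product is $1$. The second condition says that the given product has the same value at $z$ and $z'$. We create one cycle for each of

$$[p_k,q_l],\qquad \prod_{a\in A_1}[a,q_l],\qquad \prod_{b\in A_2}[p_k,b]\qquad(1\le k,l\le r),\qquad \prod_{ab\text{ edge of }G}[a,b].$$

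Finally, we add a path of missing pairs on new leaves $i_0,\dots,i_4$ below $a^*,q_1,p_0,q_0,a^*$, respectively. We mark $a^*\to i_4$ and ask about $\lambda_{a^*,i_0}$. By (6), $t^\chi=t_{i_0}/t_{i_4}=[a^*,q_1]'/[a^*,q_1]$, where a prime denotes evaluation at $z'$.

**The solutions.** Let $z$ be generic, and let $z'$ belong to a solution. The first family of products gives $\xi'_{p_k}=\kappa\xi_{p_k}$ and $\eta'_{q_l}=\eta_{q_l}/\kappa$ for one $\kappa\ne0$.

By the second family, the polynomials $\prod_{a\in A_1}(1-u\,\xi'_a/\kappa)$ and $\prod_{a\in A_1}(1-u\,\xi_a)$ in $u$ agree at the $r+1$ points $0,\eta_{q_1},\dots,\eta_{q_r}$. So they are equal, and $\xi'_a=\kappa\xi_{\sigma(a)}$ for a permutation $\sigma$ of $A_1$. In the same way, $\eta'_b=\eta_{\sigma(b)}/\kappa$ for a permutation $\sigma$ of $A_2$. By unique factorization, the last product is preserved only if $\sigma$ is an automorphism of $G$. Then

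$$t^\chi=[\sigma(a^*),q_1]/[a^*,q_1],$$

which is $1$ iff $\sigma(a^*)=a^*$. Conversely, every side-preserving automorphism gives a solution, by permuting the $z_a$ and fixing those of the nodes $p_k$ and $q_l$. So the coefficient is rationally identifiable iff $a^*$ is always fixed. In that case it is also generically identifiable with known signs, by Lemma 1.

Suppose that $a^*$ can be moved. Take a generic $s\in P$ near the point given by $\tilde\Omega=I$, at which all $z_a$ equal $1/2$. For permuted $z'$, the right-hand sides of (6) are close to $1$. So $t$ can be chosen real and close to $1$, and then $ts\in P$. Hence the coefficient is not generically identifiable with known signs. ∎

### C.2 Proof of Theorem 2(b)

Without the sign condition, Lemma 1(c) holds with $t\in(\mathbb R^*)^d$. We reduce from positive 1-in-3 satisfiability, which is NP-complete [Schaefer, 1978]. Below the root, we place leaves $*$ and $\circ$ and one leaf for each variable. We mark $0\to *$ and ask about $\lambda_{0,\circ}$, so $t^\chi=t_\circ/t_*$. The root has no bidirected edges. We use three gadgets.

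*Wire.* For leaves $i$ and $j$, add a leaf $o$ below the root, with missing pairs $oi$ and $oj$. Both coordinates equal $\tilde\omega_{0,0}$. This forces $t_i=t_j$.

*Product.* Add two hidden children $g\leftrightarrow g'$ of the root, leaves $i_1,i_3$ below $g$, and leaves $i_2,i_4$ below $g'$. The missing pairs are $i_1i_2$ and $i_3i_4$. Both coordinates equal $\tilde\omega_{0,0}+\tilde\omega_{g,g'}$. For generic parameters, this forces $t_{i_1}t_{i_2}=t_{i_3}t_{i_4}$. With wires, we can impose this equation on any four leaves, not necessarily distinct.

*Comparison of $u$ and $v$.* Add hidden nodes $0\to p\to h$, leaves $a,b$ below $h$, a leaf $c$ below $p$, and the edge $a\leftrightarrow p$. The missing pairs are $ab$ and $ac$. Every $y\in P$ satisfies

$$y_{a,c}=\tilde\omega_{0,0}+\tilde\omega_{p,p}+\tilde\omega_{a,p},\qquad y_{a,b}-y_{a,c}=\tilde\omega_{h,h}>0.$$

Wire $a$ to $*$, $b$ to $u$, and $c$ to $v$. Then $t_u=t_v=-t_*$ is impossible, because it would reverse the inequality.

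Impose $t_v^2=t_*^2$ for $v=\circ$ and for each variable $v$. For each clause $\{u,v,w\}$, impose $t_ut_v=t_wt_\circ$ and add a comparison of $u$ and $v$.

Suppose that generic parameters have a solution with $t_\circ\ne t_*$. Since $P$ is a cone, we may scale $t$ so that $t_*=1$. Then $t_\circ=-1$, and $t_v=\pm1$ for each variable. Each clause contains an odd number of variables with $t_v=-1$, and not three. So these variables form a satisfying assignment.

Conversely, a satisfying assignment defines a sign vector $t$ with $t_*=1$ and $t_\circ=-1$. We give the leaf $o$ of each wire the sign of its two ends. The space $L$ is defined by the equality of all wire coordinates and the equality of the two coordinates in each product gadget. Hence $tL=L$.

It remains to find $y\in P$ with $ty=y$. Take $\tilde\omega_{0,0}=1$. In each product gadget, take $\tilde\omega_{g,g}=\tilde\omega_{g',g'}=2$ and $\tilde\omega_{g,g'}=-1$. In each comparison, take $\tilde\omega_{p,p}=\tilde\omega_{h,h}=1$, with $\tilde\omega_{a,p}=-3$ if $t_b=-1$ and $\tilde\omega_{a,p}=-2$ otherwise. Then $y$ vanishes on every missing pair whose sign is changed by $t$. Choose the error covariances between leaves so that all off-diagonal entries of $y$ outside the missing pairs vanish. The block of $\tilde\Omega$ on the hidden nodes is positive definite, so large leaf variances make all of $\tilde\Omega$ positive definite.

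Now $y\in P$ and $ty=y$. Every real $s\in L^m$ near $(y,\dots,y)$ therefore satisfies $s,ts\in P^m$, while $t^\chi=-1$. So $\lambda_{0,\circ}$ is generically identifiable iff the formula has no satisfying assignment. ∎
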